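\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Bounds on Task Diversity with ReLU Prediction Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Source tasks are $(\nu,\mu)$-diverse if the target error of every representation is at most $\nu$ times its average source error, plus $\mu$. Xu and Tewari (2021) showed that ReLU neurons with a large threshold need exponentially many source tasks to be diverse. We determine the number of tasks for every threshold $b\in[0,1)$, representation dimension $d$ and bias $\mu\le(1-b)^2/36$. In their setting it is
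$\big(1+\Theta\big(\frac1{\sqrt\mu}+\frac{1-b}{d\mu}\big)\big)^{(d-1)/2}$
up to a factor polynomial in $d$. As $\mu\to0$, this doubles the exponent that their method gives. The same formula describes the best $\nu$, so adding source tasks does not remove the barrier. For fixed $\mu$ we find the exact exponential rate in $d$. We also solve the problem when the weights fitted on the target task are unconstrained. For neurons without a threshold, $\mathrm{poly}(d)\,e^{O(1/\mu)}$ tasks are then enough, and the dependence on $\mu$ is optimal for $\mu\ge1/d$. The new lower bound holds even when the source outputs determine the true representation.
\end{abstract}

\section{Introduction}

A pretrained network is often reused by freezing its lower layers and fitting a small prediction function on top of them. In the usual model of this procedure, task $t$ has mean function $f_t^*\circ h^*$, where the representation $h^*$ is common to all tasks. Pretraining returns some $h$ that fits the source tasks. To conclude that $h$ also serves a new task, one uses the diversity condition of \citet{tripuraneni}:
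$$
\text{best target error given }h\ \le\ \nu\cdot(\text{best average source error given }h)+\mu .
$$
For linear prediction functions on $\R^d$, this holds with $d$ well-conditioned tasks, $\nu=O(d)$ and $\mu=0$ \citep{tripuraneni,du}.

\citet{xu} studied the nonlinear case. Their main negative result (Theorem 4 there) concerns the neurons $z\mapsto[\ip wz-b]_+$ with threshold $b=1-\epsilon/2$. Such a neuron is active only on a small cap of the unit ball. Unless there are exponentially many source neurons, some region leaves all of them silent, and a representation can then have zero source error and target error of order $\epsilon^2$. They also gave a lower bound for general classes through a variant of the eluder dimension of \citet{russo}. The ReLU bound treats one accuracy for each threshold, has no matching upper bound, and says nothing once the number of tasks is large. We address two questions that it leaves open:
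$$
\begin{array}{c}
\textit{What is the least number of ReLU source tasks that achieves a given bias $\mu$?}\\
\textit{How small can $\nu$ be when the number of source tasks is unlimited?}
\end{array}
$$

Later work has mostly assumed diversity or verified it for linear source functions. \citet{watkins} derive faster rates under diversity. \citet{zhang} allow dependent data and different covariate distributions, with linear prediction functions. \citet{shimizu} gives conditions for transfer from linear sources to Lipschitz targets. \citet{wang} introduce a task-eluder dimension that bounds the cost of lifelong learning. To our knowledge, the bound of \citet{xu} is still the best one for ReLU prediction functions.

\paragraph{Main contributions.}
\begin{enumerate}
\item We give matching upper and lower bounds on the number of source tasks, for all dimensions and thresholds and all $\mu\le(1-b)^2/36$ (Theorem \ref{thm:main}). For fixed $d$ and $b$ the answer is $\Theta(\mu^{-(d-1)/2})$, whereas the argument from silent neurons gives $\mu^{-(d-1)/4}$. For fixed $\mu$ and $b$ we find the exact exponential rate in $d$ (Theorem \ref{thm:rate}).
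\item We prove the same bounds for $\nu$, with no limit on the number of tasks. As a result, source error $\delta$ guarantees target error of order $\delta^{2/(d+1)}$ and no better (Corollary \ref{cor:regimes}).
\item For neurons without a threshold and unconstrained target weights, we show that polynomially many source tasks achieve any constant bias. This extends to target networks of any depth and width. We also show that the eluder lower bound of \citet{xu} can be exponentially loose.
\end{enumerate}

\section{Preliminaries}

\paragraph{Problem setup.} Let $d\ge2$ and $m=d-1$. Let $B$ and $S$ be the closed unit ball and the unit sphere of $\R^d$, and let $\sigma$ be the uniform probability measure on $S$. Fix $b\in[0,1)$ and write
$$
f_w(z)=[\ip wz-b]_+ .
$$
A task is a vector $w\in B$. An \emph{instance} consists of an input distribution $P_X$ and two measurable maps $h^*,h:\mathcal X\to B$, the true representation and a candidate. Let $\|\cdot\|_P$ be the $L_2(P_X)$ norm. Under the square loss, the least excess error on task $w$ with representation $h$ and weights of norm at most $R$ is
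$$
\cE_R(w)=\inf_{\|v\|\le R}\|f_v\circ h-f_w\circ h^*\|_P^2 .
$$
For source tasks $w_1,\dots,w_T\in B$, repetitions allowed, put
$$
\cE_{so}=\frac1T\sum_{t=1}^T\cE_1(w_t),\qquad \cE_{ta}=\sup_{w\in B}\cE_R(w).
$$
We consider two values of $R$. The case $R=1$ is the setting of \citet{xu}. In the case $R=\infty$, the weights fitted on the target task are unconstrained. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\subsection{Diversity}

As in Theorem 4 of \citet{xu}, the source tasks are fixed first and the instance is arbitrary.

\begin{defn}
The source tasks are $(\nu,\mu)$-diverse if $\cE_{ta}\le\nu\cE_{so}+\mu$ in every instance. Let $T_R(\mu)$ be the least number of source tasks that are $(\nu,\mu)$-diverse for some finite $\nu$. Let $\nu_R(\mu)$ be the infimum of those $\nu$ for which some finite family of source tasks is $(\nu,\mu)$-diverse.
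\end{defn}

Tasks that are diverse in this sense satisfy Definition 1 of \citet{xu} for every input distribution and every class of representations with values in $B$. When $R=\infty$, the true target ranges over $w\in B$ and the fitted one over $v\in\R^d$.

\section{Negative transfer without silent neurons}
\label{sec:example}

The new obstruction is already visible for $d=2$ and $b=0$. Let $0<\eta\le1/2$, and take three inputs:
$$
\begin{array}{c|ccc}
x&0&1&2\\\hline
P_X(x)&1/2&1/4&1/4\\
h^*(x)&(\eta,0)&(0,1/2)&(0,-1/2)\\
h(x)&(\eta,0)&(\eta,1/2)&(\eta,-1/2)
\end{array}
$$
The target $w=(1,0)$ has outputs $(\eta,0,0)$. Since $h(0)$ is the midpoint of $h(1)$ and $h(2)$, every convex function of $h$ has error at least $\eta^2/4$.

A source $(a,\xi)$ with $a>0$ and $\xi\ge4a\eta$ has outputs $(a\eta,\xi/2,0)$. The shorter vector $(a,\xi-2a\eta)$ produces exactly these outputs from $h$. It changes the preactivation at the last input, but that value stays nonpositive and the ReLU hides the change. The case $\xi\le-4a\eta$ is symmetric, and for $a\le0$ the vector $(0,\xi)$ works.

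Thus $h$ fits every task outside a wedge of angle $O(\eta)$. The wedge can be rotated to avoid any $c/\eta$ source tasks, so order $\mu^{-1/2}$ tasks are needed. This is so even if the sources include $(\pm1,0)$ and $(0,\pm1)$, whose outputs determine $h^*$.

\section{Diversity of ReLU prediction functions}

Our main result is stated in terms of
$$
\kappa_1=\frac1{\sqrt\mu}+\frac{1-b}{d\mu},\qquad
\kappa_\infty=\frac{b^2}{b\sqrt\mu+\mu}+\frac{1-b}{d\mu}.
$$

\begin{thm}
\label{thm:main}
Let $d\ge2$, $b\in[0,1)$, $R\in\{1,\infty\}$ and $0<\mu\le(1-b)^2/36$. Then both $T_R(\mu)$ and $\nu_R(\mu)$ lie between
$$
\tfrac12(1+c\kappa_R)^{(d-1)/2}\qquad\text{and}\qquad Cd^5(1+C\kappa_R)^{(d-1)/2}.
$$
A single family of source tasks attains both upper bounds.
\end{thm}

When $\mu$ is fixed, the base of the exponential can be found exactly.

\begin{thm}
\label{thm:rate}
Fix $b$ and $\mu$ as in Theorem \ref{thm:main}. Then
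$$
\lim_{d\to\infty}T_1(\mu)^{1/d}=\frac1{\sqrt{2\sqrt\mu-\mu}},\qquad
\lim_{d\to\infty}T_\infty(\mu)^{1/d}=\frac{b+\sqrt\mu}{\sqrt{2b\sqrt\mu+\mu}} .
$$
The same limits hold for $\nu_1(\mu)$ and $\nu_\infty(\mu)$, respectively.
\end{thm}

\begin{cor}
\label{cor:regimes}
\leavevmode
\begin{enumerate}
\item[(a)] For fixed $d,b,R$, both $T_R(\mu)$ and $\nu_R(\mu)$ are $\Theta(\mu^{-(d-1)/2})$ as $\mu\to0$. In particular, no finite family is $(\nu,0)$-diverse.
\item[(b)] Let $M(\delta)$ be the infimum, over finite families of source tasks, of the supremum of $\cE_{ta}$ over instances with $\cE_{so}\le\delta$. For fixed $d,b,R$, we have $M(\delta)=\Theta(\delta^{2/(d+1)})$ as $\delta\to0$.
\item[(c)] Let $b=0$, $R=\infty$ and $\mu\le1/36$. There is a $(\nu,\mu)$-diverse family with $T,\nu\le Cd^5e^{C/\mu}$. If also $\mu\ge1/d$, then $T_\infty(\mu)\ge\max\{d,\frac12e^{c/\mu}\}$.
\end{enumerate}
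\end{cor}

These three results are proved in Appendix \ref{app:main}. Part (b) identifies the analogue, for representations, of the transfer exponent of \citet{hanneke}. Theorem \ref{thm:rate} and part (c) show that, at a fixed bias, the number of tasks is polynomial in $d$ when $b=0$ and $R=\infty$, and exponential in all other cases.

\paragraph{Comparison with the earlier bound.} Theorem 4 of \citet{xu} takes $R=1$, $b=1-\epsilon/2$ and target error $\epsilon^2/32$. Its proof uses unit vectors with pairwise inner products at most $1-\epsilon$. For fixed $d$, the largest such set has size of order $\epsilon^{-(d-1)/2}$, which is $\mu^{-(d-1)/4}$ in terms of the bias. The count printed in that theorem, $2^{d\log(1/\epsilon)-1}$, is larger than this for small $\epsilon$, whether the base is $2$ or $e$. It cannot hold in that range: Theorem \ref{thm:main} with $\mu=\epsilon^2/144$ shows that $Cd^5(C/\epsilon)^{(d-1)/2}$ tasks suffice. We therefore compare with the bound that the packing argument supports. That bound has the right order when $\mu$ is comparable to $(1-b)^2$. Once $\mu<(1-b)^2/d^2$, the second term of $\kappa_1$ dominates and the exponent of $1/\mu$ doubles.

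\subsection{Lower bound using a simplex}

The two terms of $\kappa_R$ come from different constructions. For $0<\eta\le(1-b)/2$ define
$$
a_1(\eta)=1-\eta,\qquad a_\infty(\eta)=\frac b{b+\eta},\qquad k_R(\eta)=\frac{a_R(\eta)^2}{1-a_R(\eta)^2}.
$$
Since $b+\eta\le1$, we have $a_1\ge a_\infty$, and so
\begin{equation}
\label{eq:k}
k_1(\eta)=\frac{(1-\eta)^2}{\eta(2-\eta)}\ \ge\ k_\infty(\eta)=\frac{b^2}{\eta(2b+\eta)} .
\end{equation}
The first term comes from a cap that contains few source tasks. This is the idea of \citet{xu}, who credit \citet{dong}. We choose the cap optimally and also keep track of $\nu$.

\begin{prop}
\label{prop:cap}
Let $0<\eta\le(1-b)/2$ and $\Psi=(1+k_R(\eta))^{m/2}$. For any source tasks there is an instance with $\cE_{ta}\ge\eta^2$ and $\cE_{so}\le\eta^2/(2\Psi)$. If $T<\max\{2\Psi,d\}$, it can be chosen with $\cE_{so}=0$.
\end{prop}

The second term comes from the example in Section \ref{sec:example}, with the segment replaced by a regular simplex. The freedom to alter negative preactivations is also what ReLU matrix decomposition exploits \citep{saul}. Here we use it to fit all tasks outside a narrow cone, without increasing their norms.

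\begin{thm}
\label{thm:simplex}
Let $0<\eta\le(1-b)/2$ and $\Phi=\big(1+\frac{1-b}{240m\eta^2}\big)^{m/2}$. For any source tasks there are an instance and a target $w\in S$ such that
$$
\|g\circ h-f_w\circ h^*\|_P^2\ge\frac{\eta^2}4\quad\text{for every convex }g:B\to\R,
\qquad\text{while}\quad\cE_{so}\le\frac{\eta^2}{4\Phi}.
$$
If $T<2\Phi$, then $\cE_{so}=0$.
\end{thm}

Both proofs are in Appendix \ref{app:lower}. The input distribution in Theorem \ref{thm:simplex} has $d+1$ atoms and does not depend on the source tasks. If the atoms are taken to be the standard basis of $\R^{d+1}$, both representations are linear. Since $g$ is any convex function, it does not help to give the target neuron unbounded weights or a trainable threshold.

\subsection{Upper bound using a hitting set}

A net of the sphere of radius about $\sqrt\mu$ is diverse and has $(C/\mu)^{m/2}$ points. Two observations improve on this. A source need not be close to the target in Euclidean distance, because a displacement $x$ in a typical direction changes the neuron by only $O(\|x\|\sqrt{(1-b)/d})$ in $L_2(P_X)$. Also, when $R=\infty$, a weakly correlated source can be rescaled. Both observations are akin to the use of random projections in margin-based learning \citep{arriaga}. Which directions are typical depends on the instance, so we use the $\varepsilon$-net theorem to handle all instances at once.

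\begin{thm}
\label{thm:upper}
Let $0<\eta,\gamma\le(1-b)/2$ and $\Lambda=\max\{k_R(\eta),\,28(1-b)/(m\gamma^2)\}$. There are
$$
T\le Cd^4(1+\Lambda)^{m/2}\min\{\log(2+\Lambda),\,4^m\}
$$
source tasks such that $\sqrt{\cE_{ta}}\le\sqrt{dT\cE_{so}}+\eta+\gamma$ in every instance.
\end{thm}

The proof is in Appendix \ref{app:upper}. For $R=\infty$ it uses only target weights of norm at most $\sqrt d$.

\subsection{Comparison with eluder dimension}

The general lower bound of \citet[Theorem 5]{xu} uses the quantity $\dim^s_E(\mathcal F^*,\epsilon)$ of the dual class. For our neurons, this is the least length of a sequence of tasks $w_1,\dots,w_n$ such that, for all $z,z',w\in B$,
$$
\sum_{i}(f_{w_i}(z)-f_{w_i}(z'))^2\le\epsilon^2\quad\Longrightarrow\quad|f_w(z)-f_w(z')|\le\epsilon .
$$

\begin{prop}
If $b=0$, then $\dim_E^s(\mathcal F^*,\epsilon)\le4d$ for every $\epsilon>0$.
\end{prop}

\begin{proof}
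List each signed basis vector $\pm\mathbf e_j$ twice. Since $z_j=f_{\mathbf e_j}(z)-f_{-\mathbf e_j}(z)$, the sum above is at least $\|z-z'\|^2$. Every $f_w$ with $w\in B$ is $1$-Lipschitz.
\end{proof}

For the same class, $T_1(1/36)$ is exponential in $d$, and $T_\infty(\mu)$ is unbounded as $\mu\to0$. So this dimension does not characterize diversity. It measures whether the source outputs determine the target output, whereas diversity also requires the fitted target function to belong to the given class.

\subsection{Applications to deep neural networks}

Consider a network $g$ with one output, whose first layer consists of neurons $f_w$ with $w\in B$. Each unit in layer $k\ge2$ applies a $1$-Lipschitz function to a linear combination of layer $k-1$, with coefficients of $\ell_1$ norm at most $L_k$. Let $L=\prod_kL_k$. The depth and the widths are arbitrary.

\begin{cor}
\label{cor:deep}
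Let $b=0$ and $0<\mu\le L^2/36$. There are at most $N=Cd^5e^{CL^2/\mu}$ source neurons such that, for every such network and every instance,
$$
\inf_{g'}\|g'\circ h-g\circ h^*\|_P^2\le L^2N\,\cE_{so}+\mu ,
$$
where $g'$ ranges over networks that differ from $g$ only in their first-layer weights, which are unconstrained.
\end{cor}

\begin{proof}
Refit each first-layer neuron on $h$, with $L_2(P_X)$ error at most $\sqrt{\cE_{ta}}$ plus an arbitrarily small amount. By the triangle inequality, the largest error of a unit grows by a factor of at most $L_k$ at layer $k$. The infimum is therefore at most $L^2\cE_{ta}$. Apply Corollary \ref{cor:regimes}(c) with bias $\mu/L^2$.
\end{proof}

The substitution argument is that of \citet[Theorem 3]{xu}. Their theorem assumes that the sources are diverse, while Corollary \ref{cor:deep} supplies nonlinear sources that are. The use of $\ell_1$ norms also avoids their factor for the width.

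\section{Discussions}

For ReLU neurons, the number of source tasks and the transfer component $\nu$ obey the same formula. Its first term comes from a cap that the sources fail to cover. Its second term comes from errors in the representation that the sources can hide in their negative preactivations. Appendix \ref{app:other} treats two neighboring classes when $R=\infty$. A negative threshold allows $\mu=0$ with only $d$ tasks. A leaky ReLU of slope $\alpha$ also allows this, but then forces $\nu\ge c/\alpha^2$.

Some gaps remain. The constants $c$ and $C$ in Theorem \ref{thm:main} differ, and we have not optimized the factor $d^5$. Our bounds concern the diversity condition in the worst case over instances. A benign input distribution may need fewer tasks, and so may a richer, nonconvex class of target functions. We do not know the corresponding formula when the source prediction functions are themselves wide or deep networks.

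\appendix

\section{Proofs of Proposition \ref{prop:cap} and Theorem \ref{thm:simplex}}
\label{app:lower}

Let $\Omega(\varphi)$ be the $\sigma$-measure of a spherical cap of angular radius $\varphi$. We first record some standard estimates.

\begin{lem}
\label{lem:caps}
For $0<\varphi\le\pi/2$,
$$
\frac{\sin^m\varphi}{\pi m}\le\Omega(\varphi)\le\frac{\sin^m\varphi}2,\qquad\Omega(2\varphi)\le2^m\Omega(\varphi).
$$
\end{lem}

\begin{proof}
We have $\Omega(\varphi)=I(\varphi)/I(\pi)$, where $I(\varphi)=\int_0^\varphi\sin^{m-1}t\,dt$. For the lower bound, multiply the integrand by $\cos t$ and use $I(\pi)\le\pi$. For the upper bound, substitute $\sin t=\sin\varphi\sin u$. Then $t\le u$, so $dt\le\sin\varphi\,du$ and $I(\varphi)\le I(\pi/2)\sin^m\varphi$. The last claim follows from $\sin2t\le2\sin t$.
\end{proof}

\begin{lem}
\label{lem:rotate}
Let $K\subset\R^d\setminus\{0\}$ be an open cone with $\sigma(K\cap S)\le p$. Suppose an instance satisfies $\cE_1(w')\le A\cdot\mathbf 1\{w'\in K\}$ for all $w'\in B$. Then, for any source tasks, there is an orthogonal matrix $Q$ such that the instance $(P_X,Qh^*,Qh)$ has $\cE_{so}\le Ap$, and has $\cE_{so}=0$ if $Tp<1$.
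\end{lem}

\begin{proof}
Task $Qw'$ has the same error in the rotated instance as $w'$ has in the original one. For a uniformly random $Q$, the expected number of sources in $QK$ is at most $Tp$. Choose $Q$ for which this number is at most $Tp$.
\end{proof}

Rotation leaves $\cE_{ta}$ and the class of convex functions unchanged. So it is enough to give each construction in one orientation. Fix $w\in S$.

\begin{proof}[Proof of Proposition \ref{prop:cap}]
Let $a=a_R(\eta)$. For a task $w'\in B$, write $t=\ip{w'}w$.

If $R=\infty$, take the constant maps $h^*\equiv(b+\eta)w$ and $h\equiv0$. Every neuron outputs $0$ on $h$, so $\cE_\infty(w)=\eta^2$. The true output of $w'$ is $[(b+\eta)t-b]_+$. It is at most $\eta$, and it vanishes when $t\le a$.

If $R=1$, take $h^*\equiv w$ and $h\equiv aw$. The true output of $w$ is $1-b$, while $f_v(aw)\le1-\eta-b$ for $v\in B$. So $\cE_1(w)\ge\eta^2$. If $t\le a$, the vector $([t]_+/a)w\in B$ fits $w'$ exactly. Otherwise the vector $w$ has error at most $\eta^2$.

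In both cases Lemma \ref{lem:rotate} applies with $A=\eta^2$ and $K=\{w':\ip{w'}w>a\|w'\|\}$. By Lemma \ref{lem:caps}, we may take $p=\frac12(1-a^2)^{m/2}=1/(2\Psi)$. If $T<d$, we instead choose $w$ orthogonal to all the sources, so that none of them lies in $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simplex}]
Let $u_1,\dots,u_d$ be the vertices of a regular simplex inscribed in the unit sphere of $w^\perp$. Then $\sum_iu_i=0$, and $U\xi=(\ip\xi{u_i})_{i\le d}$ defines a linear bijection from $w^\perp$ to $H=\{x\in\R^d:\sum_ix_i=0\}$ with
\begin{equation}
\label{eq:frame}
\|U\xi\|^2=\frac dm\|\xi\|^2 .
\end{equation}
Put $s=\sqrt{(1-b)/2}$. Let $P_X$ give mass $1/2$ to the input $0$ and mass $1/(2d)$ to each input $i\in\{1,\dots,d\}$. Define
$$
h^*(0)=h(0)=(b+\eta)w,\qquad h^*(i)=bw+su_i,\qquad h(i)=(b+\eta)w+su_i .
$$
These points lie in $B$, because $(b+\eta)^2+s^2\le b+\eta+(1-b)/2\le1$.

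\emph{Step 1: the target cannot be fitted.} The function $f_w\circ h^*$ equals $\eta$ at the input $0$ and vanishes elsewhere. Let $g$ be convex and put $g_0=g(h(0))$. Since $h(0)$ is the average of $h(1),\dots,h(d)$, we have $\frac1d\sum_ig(h(i))\ge g_0$. Therefore
$$
\|g\circ h-f_w\circ h^*\|_P^2\ge\tfrac12(g_0-\eta)^2+\tfrac12[g_0]_+^2\ge\eta^2/4 .
$$

\emph{Step 2: all tasks outside a cone are fitted exactly.} Define
$$
D=\{\xi\in w^\perp:\|U\xi\|_1<d\},\qquad
K=\{aw+\xi:\ a>0,\ \xi\in(2a\eta/s)D\}.
$$
Let $w'=aw+\xi\in B$, with $\xi\perp w$. The choice $v=w'$ always gives $\cE_1(w')\le a^2\eta^2/2\le\eta^2/2$. We show that $\cE_1(w')=0$ when $w'\notin K$.

If $a\le0$, take $v=\frac{ab}{b+\eta}w+\xi\in B$. Then $\ip v{h(i)}=\ip{w'}{h^*(i)}$ for $i\ge1$, and both neurons output $0$ at the input $0$.

Now let $a>0$ and $w'\notin K$. The true preactivations at the inputs $i\ge1$ are
$$
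q_i=\ip{w'}{h^*(i)}-b=-(1-a)b+s\ip\xi{u_i},
$$
with mean $\bar q=-(1-a)b\le0$. The coordinates of $U\xi$ sum to zero, so
$$
N:=\frac1d\sum_i[-q_i]_+\ \ge\ \frac sd\sum_i[-\ip\xi{u_i}]_+=\frac s{2d}\|U\xi\|_1\ \ge\ a\eta .
$$
Raise the negative preactivations toward zero by setting
\begin{equation}
\label{eq:raise}
p_i=q_i+\frac{a\eta}N[-q_i]_+ .
\end{equation}
Since $a\eta/N\le1$, we have $[p_i]_+=[q_i]_+$. The mean of the $p_i$ is $\bar p=\bar q+a\eta=a(b+\eta)-b$. Let $\zeta\in w^\perp$ solve $sU\zeta=(p_i-\bar p)_i$, and put $v=aw+\zeta$. Then
$$
\ip v{h(i)}-b=p_i\quad(i\ge1),\qquad \ip v{h(0)}=\ip{w'}{h^*(0)} ,
$$
so $f_v\circ h=f_{w'}\circ h^*$.

It remains to check that $v\in B$. The map $q_i\mapsto p_i$ in \eqref{eq:raise} is $1$-Lipschitz. Hence
$$
s^2\|U\zeta\|^2=\frac1{2d}\sum_{i,j}(p_i-p_j)^2\le\frac1{2d}\sum_{i,j}(q_i-q_j)^2=s^2\|U\xi\|^2 .
$$
By \eqref{eq:frame}, $\|\zeta\|\le\|\xi\|$, and so $\|v\|\le\|w'\|\le1$.

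\emph{Step 3: the cone is small.} Let $V$ be the $m$-dimensional volume of the section of the unit $\ell_1$ ball of $\R^d$ by $H$. That ball has volume $2^d/d!$. It contains the two pyramids over the section with apexes $\pm(1,\dots,1)/d$, each of volume $V/(d\sqrt d)$. Thus $V\le2^m\sqrt d/m!$. Using \eqref{eq:frame} and the inequalities $d\le2m$, $d\le2^m$ and $m!\ge(m/e)^m$, we get
$$
\operatorname{vol}_m(D)=(m/d)^{m/2}d^mV\le(4e)^m .
$$
Let $r$ be the radius of the Euclidean ball in $w^\perp$ with the same volume as $D$. This ball contains a cube of side $2r/\sqrt m$, so $r^2\le4e^2m\le30m$.

The number $\sigma(K\cap S)$ is the standard Gaussian measure of $K$. Among sets of a given volume, a centered ball has the largest Gaussian measure. Apply this to the section of $K$ at each height $a>0$. It follows that $\sigma(K\cap S)\le\Omega(\varphi)$, where
$$
\tan^2\varphi=\frac{4\eta^2r^2}{s^2}\le\frac{240m\eta^2}{1-b}.
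$$
Lemma \ref{lem:caps} now gives $\sigma(K\cap S)\le1/(2\Phi)$. The theorem follows from Lemma \ref{lem:rotate} with $A=\eta^2/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

Put $\rho=\Lambda^{-1/2}$ and $\varphi=\arctan\rho$. Note that $\rho^2\le m\gamma^2/(28(1-b))\le m$. Call $(w,\Sigma)$ \emph{admissible} if $w\in S$ and $\Sigma$ is a positive semidefinite matrix with $\Sigma w=0$ and $\operatorname{tr}\Sigma\le14(1-b)$. For such a pair define
$$
G(w,\Sigma)=\{w'\in S:\ \ip{w'}w\ge\cos\varphi,\ \ w'^{\top}\Sigma w'\le\gamma^2\ip{w'}w^2\}.
$$
The first lemma shows that one source task in the right set $G(w,\Sigma)$ is enough for the target $w$. The second finds few points that meet all these sets.

\begin{lem}
\label{lem:one}
For every instance and every $w\in S$, there is an admissible pair $(w,\Sigma)$ such that
$$
\sqrt{\cE_R(w)}\le\sqrt{d\,\cE_1(w')}+\eta+\gamma\qquad\text{for all }w'\in G(w,\Sigma).
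$$
Moreover, $\cE_R(aw)\le\cE_R(w)$ for all $a\in[0,1]$.
\end{lem}

\begin{proof}
For $a\in[0,1]$ and any $v$, we have $f_{av}=[af_v-(1-a)b]_+$. Consequently,
\begin{equation}
\label{eq:shrink}
|f_{av}(y)-f_{av'}(z)|\le|f_v(y)-f_{v'}(z)|\qquad\text{for all }v,v',y,z .
\end{equation}
This proves the last claim.

Write $z_\perp$ for the projection of $z$ onto $w^\perp$. Let $x\perp w$ with $\|x\|\le\rho$. We claim that, for $z\in B$,
\begin{equation}
\label{eq:local}
f_{w+x}(z)\ne f_w(z)\quad\Longrightarrow\quad\|z_\perp\|^2\le14(1-b).
\end{equation}
This is trivial if $b\le1/2$. If $b>1/2$, then \eqref{eq:k} gives $\rho^2\le1/k_\infty(\eta)\le4\eta+4\eta^2\le\frac52(1-b)$. At least one of the two neurons is active at $z$, so
$$
b<\ip wz+\rho\|z_\perp\|\le1-\tfrac12\|z_\perp\|^2+\rho^2+\tfrac14\|z_\perp\|^2 .
$$
Rearranging gives \eqref{eq:local}.

Let $Z=h^*(X)$ and $\Sigma=\E\big[Z_\perp Z_\perp^\top\mathbf 1\{\|Z_\perp\|^2\le14(1-b)\}\big]$. The pair $(w,\Sigma)$ is admissible. Any $w'\in G(w,\Sigma)$ can be written as $a(w+x)$, where $x\perp w$, $\|x\|\le\rho$, $x^\top\Sigma x\le\gamma^2$ and
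$$
1\ge a\ge(1+\rho^2)^{-1/2}\ge\max\{a_R(\eta),\,d^{-1/2}\}.
$$
By \eqref{eq:local} and the Lipschitz property of the ReLU,
\begin{equation}
\label{eq:transverse}
\|f_{w+x}\circ h^*-f_w\circ h^*\|_P^2\le x^\top\Sigma x\le\gamma^2 .
\end{equation}

Suppose $R=1$. By \eqref{eq:shrink} and \eqref{eq:transverse}, $\|f_{w'}\circ h^*-f_{aw}\circ h^*\|_P\le\gamma$. Also $|f_{aw}-f_w|\le1-a\le\eta$ on $B$. The triangle inequality gives $\sqrt{\cE_1(w)}\le\sqrt{\cE_1(w')}+\eta+\gamma$.

Suppose $R=\infty$. Since $a\ge b/(b+\eta)$, every vector $u$ satisfies
$$
0\le f_{u/a}-f_u/a\le(1/a-1)b\le\eta .
$$
Apply this with $u=v\in B$ and with $u=w'$. For all $y$ and $z$ we obtain
$$
|f_{v/a}(y)-f_{w+x}(z)|\le a^{-1}|f_v(y)-f_{w'}(z)|+\eta .
$$
Together with \eqref{eq:transverse} and $1/a\le\sqrt d$, this gives
$$
\|f_{v/a}\circ h-f_w\circ h^*\|_P\le\sqrt d\,\|f_v\circ h-f_{w'}\circ h^*\|_P+\eta+\gamma .
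$$
Take the infimum over $v\in B$.
\end{proof}

We use the $\varepsilon$-net theorem in the following form.

\begin{thm}[\citealp{haussler,blumer}]
\label{thm:net}
Let $\pi$ be a probability measure on $S$, let $\mathcal G$ be a semialgebraic family of subsets of $S$ with VC dimension at most $V$, where $V\ge1$, and let $0<p<1$. Some set of at most $CVp^{-1}\log(2/p)$ points meets every $G\in\mathcal G$ with $\pi(G)\ge p$.
\end{thm}

\begin{lem}
\label{lem:hit}
Some set of at most $Cd^4(1+\Lambda)^{m/2}\min\{\log(2+\Lambda),4^m\}$ points meets $G(w,\Sigma)$ for every admissible pair.
\end{lem}

\begin{proof}
Each set is defined on $S$ by two polynomial inequalities of degree at most two, so the family has VC dimension at most $Cd^2$.

Draw $w'=a(w+x)$ uniformly from the cap of radius $\varphi$ around $w$. The direction $\theta=x/\|x\|$ is uniform on the unit sphere of $w^\perp$, so $\E\,\theta^\top\Sigma\theta\le14(1-b)/m$. By Markov's inequality, with probability at least $1/2$ we have $x^\top\Sigma x\le28(1-b)\rho^2/m\le\gamma^2$. By Lemma \ref{lem:caps},
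$$
\sigma(G(w,\Sigma))\ge\frac{\Omega(\varphi)}2\ge\frac{(1+\Lambda)^{-m/2}}{2\pi m}.
$$
Theorem \ref{thm:net}, applied to $\sigma$, gives the bound with the factor $\log(2+\Lambda)$. This is the smaller of the two factors when $\Lambda\le1$.

If $\Lambda>1$, then $\varphi<\pi/4$. Take a maximal set of points of $S$ with pairwise angles greater than $\varphi$. It has at most $1/\Omega(\varphi/2)\le2^m/\Omega(\varphi)$ elements. Each $G(w,\Sigma)$ lies in the cap of radius $2\varphi$ around one of these points, and has relative measure at least $\Omega(\varphi)/(2\Omega(2\varphi))\ge2^{-m-1}$ in that cap. Apply Theorem \ref{thm:net} to the uniform measure on each cap. This uses at most $Cd^32^m$ points per cap, and at most $Cd^44^m(1+\Lambda)^{m/2}$ points in total.
\end{proof}

To prove Theorem \ref{thm:upper}, take the points of Lemma \ref{lem:hit} as source tasks. Given an instance and $w\in S$, some source $w_t$ lies in the set provided by Lemma \ref{lem:one}, and $\cE_1(w_t)\le T\cE_{so}$. This gives the required bound on $\cE_R(w)$. The last claim of Lemma \ref{lem:one} extends it to all $w\in B$. \qed

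\section{Proofs of Theorems \ref{thm:main} and \ref{thm:rate} and Corollary \ref{cor:regimes}}
\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider any $(\nu,\mu)$-diverse family of $T$ tasks. Proposition \ref{prop:cap} with $\eta=2\sqrt\mu$ gives $T\ge2\Psi$ and $\nu\ge3\Psi/2$. Since $\eta\le1/3$, equation \eqref{eq:k} gives
$$
k_1(\eta)\ge\frac1{9\sqrt\mu},\qquad k_\infty(\eta)=\frac{b^2}{4(b\sqrt\mu+\mu)} .
$$
Theorem \ref{thm:simplex} with $\eta=3\sqrt\mu\le(1-b)/2$ gives $T\ge2\Phi$ and $\nu\ge5\Phi/9$, where
$$
\Phi\ge\Big(1+\frac{1-b}{2160\,d\mu}\Big)^{m/2}.
$$
One of the two terms of $\kappa_R$ is at least $\kappa_R/2$. So the lower bound holds with $c=1/4320$.

For the upper bound, use Theorem \ref{thm:upper} with $\eta=\gamma=\sqrt\mu/4$. Squaring its conclusion shows that the sources are $(2dT,\mu)$-diverse. We have $k_1(\eta)\le4/\sqrt\mu$, $k_\infty(\eta)\le16b^2/(b\sqrt\mu+\mu)$ and $d\le2m$. Hence $\Lambda\le896\kappa_R$. If $\Lambda\le1$, then $\log(2+\Lambda)\le2$. If $\Lambda>1$, then $4^m(1+\Lambda)^{m/2}\le(1+31\Lambda)^{m/2}$. In both cases $T\le Cd^4(1+C\kappa_R)^{m/2}$.
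\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
For $\sqrt\mu<\eta\le(1-b)/2$, Proposition \ref{prop:cap} shows that $T_R(\mu)$ and $\nu_R(\mu)$ are both at least $2(1-\mu/\eta^2)(1+k_R(\eta))^{m/2}$.

For $0<\eta<\sqrt\mu$, fix $\gamma>0$ with $\eta+\gamma<\sqrt\mu$, and put $\theta=\mu/(\eta+\gamma)^2-1>0$. The inequality $(x+y)^2\le(1+1/\theta)x^2+(1+\theta)y^2$ shows that the sources of Theorem \ref{thm:upper} are $((1+1/\theta)dT,\mu)$-diverse. As $d\to\infty$ we have $\Lambda\to k_R(\eta)$, so $\limsup T^{1/d}\le(1+k_R(\eta))^{1/2}$.

Let $\eta\to\sqrt\mu$ from each side. Both limits equal $(1+k_R(\sqrt\mu))^{1/2}=(1-a_R(\sqrt\mu)^2)^{-1/2}$, which is the stated value.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regimes}]
Part (a) holds because $\kappa_R=\Theta(1/\mu)$ for fixed $d$ and $b$.

For the upper bound in (b), take $\mu=\delta^{2/(d+1)}$ in (a). Then $\nu\delta+\mu=O(\delta^{2/(d+1)})$. For the lower bound, Theorem \ref{thm:simplex} gives, for any sources, an instance with $\cE_{so}=O(\eta^{d+1})$ and $\cE_{ta}\ge\eta^2/4$. The implied constant depends only on $d$ and $b$. Take $\eta$ to be a small multiple of $\delta^{1/(d+1)}$.

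In (c), $\kappa_\infty=1/(d\mu)$. Use $1+x\le e^x$ for the upper bound, and $1+x\ge e^{x/2}$ on $[0,1]$ for the lower bound. The bound $T_\infty(\mu)\ge d$ follows from Proposition \ref{prop:cap} with $\eta=2\sqrt\mu$.
\end{proof}

\section{Extending to other prediction functions}
\label{app:other}

In this section $R=\infty$, and we change only the definition of $f_w$.

\begin{prop}
\leavevmode
\begin{enumerate}
\item[(a)] Let $f_w(z)=[\ip wz+\beta]_+$ with $0<\beta\le1$. The $d$ tasks $(\beta/2)\mathbf e_j$ are $(36d/\beta^4,0)$-diverse.
\item[(b)] Let $f_w(z)=\max\{\ip wz,\alpha\ip wz\}$ with $0<\alpha\le1$. The $d$ tasks $\mathbf e_j$ are $(d/\alpha^2,0)$-diverse. For $0<\mu\le1/36$, every $(\nu,\mu)$-diverse family has
$$
\nu\ge c\min\big\{\alpha^{-2},\,(1+c/(d\mu))^{m/2}\big\}.
$$
\end{enumerate}
\end{prop}

\begin{proof}
Both upper bounds reduce to the linear case. Write $y=h(X)$ and $z=h^*(X)$, and let $v_j\in B$ be any weights fitted to source $j$.

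(a) Put $p=\ip{v_j}y+\beta\ge-1$ and $q=\beta z_j/2+\beta\ge\beta/2$. Then $|p-q|\le(3/\beta)\,|[p]_+-q|$. This is clear for $p\ge0$, and for $p<0$ it follows from $1+q\le3q/\beta$. For a target $w\in B$, take $v=(2/\beta)\sum_j\ip w{\mathbf e_j}v_j$. By the Cauchy--Schwarz inequality,
$$
(f_v(y)-f_w(z))^2\le(\ip vy-\ip wz)^2\le\frac{36}{\beta^4}\sum_j\big(f_{v_j}(y)-f_{\beta\mathbf e_j/2}(z)\big)^2 .
$$
Take expectations and then the infimum over the $v_j$.

(b) The activation is $1$-Lipschitz and its inverse is $(1/\alpha)$-Lipschitz. The same argument with $v=\sum_j\ip w{\mathbf e_j}v_j$ gives the upper bound.

For the lower bound, use the instance and the fitted weights from the proof of Theorem \ref{thm:simplex}, with $b=0$ and $\eta=3\sqrt\mu$. Step 1 is unchanged, because the target outputs are the same and the activation is convex. Let $w'=aw+\xi\in B$. If $w'\in K$, its error is still at most $\eta^2/2$. If $a\le0$, the only error is at the input $0$, and it equals $\alpha^2a^2\eta^2/2$. In the remaining case, \eqref{eq:raise} shows that the error is
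$$
\frac{\alpha^2}{2d}\Big(\frac{a\eta}N\Big)^2\sum_i[-q_i]_+^2\le\frac{\alpha^2da^2\eta^2}2,
$$
since $\sum_i[-q_i]_+^2\le(dN)^2$. Under a uniformly random rotation of the instance, $\E a^2\le1/d$ for each source. So some rotation has $\cE_{so}\le\frac{\eta^2}2\big(\frac1{2\Phi}+\alpha^2\big)$, while $\cE_{ta}-\mu\ge5\mu/4$. Therefore $\nu\ge\frac5{18}\big(\frac1{2\Phi}+\alpha^2\big)^{-1}$.
\end{proof}

\end{document}
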